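\documentclass[11pt,envcountsame]{llncs}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\usepackage{amsmath,amssymb}
\usepackage[english,ruled]{algorithm2e}
\usepackage{xspace}

\newcommand{\nbart}{NBART\xspace}
\newcommand{\prods}{{\cal P}}
\newcommand{\cons}{{\cal C}}
\newcommand{\NP}{N_\prods}
\newcommand{\NC}{N_\cons}
\newcommand{\FP}{F_\prods}
\newcommand{\FC}{F_\cons}
\newcommand{\TP}{T_\prods}
\newcommand{\TC}{T_\cons}
\newcommand{\dig}{\mathit{dig}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Collusion and Risk in the N-party BAR Transfer Problem:\\
Exact Thresholds and Lottery Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the N-party BAR Transfer (\nbart) problem, producers hand a value to
consumers, some processes are Byzantine, and a passive observer pays those
whom it sees produce or consume. Vila\c{c}a, Denysyuk and Rodrigues solved
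the problem in asynchronous systems for coalitions of bounded size whose
members plan for the worst case, and left risk-seeking players open. We give
an algorithm with randomised rewards that needs only a non-Byzantine majority
of producers and one non-Byzantine consumer, and in which obedience
stochastically dominates every deviation by a coalition. Obedience is thus
optimal for every attitude to risk, even if all producers collude. This result
assumes that local checks and messages within a coalition are free, that the
coalition expects Byzantine processes neither to react to it nor to tip it
off, and that it cannot single out the Byzantine consumers. With fixed
rewards, no algorithm has this property once a consumer may fail. For the
original setting of fixed rewards, worst-case players and arbitrary Byzantine
behaviour, we slightly improve the known bounds on coalition size and prove
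that the new bounds are exact.
\end{abstract}

\section{Introduction}

Volunteer computing relies on machines that may be faulty, and whose owners
may be unwilling to pay for bandwidth. The BAR model~\cite{barb} describes
such systems by allowing Byzantine and Rational processes alongside the
Altruistic ones, which always obey the algorithm. A basic task in this model
is N-party BAR Transfer (\nbart)~\cite{sync}. A group of $\NP$ producers, at
most $\FP$ of them Byzantine, must pass a common value to $\NC$ consumers, at
most $\FC$ of them Byzantine. A trusted observer decides who is paid.

Vila\c{c}a, Denysyuk and Rodrigues~\cite{vdr} gave an asynchronous algorithm
for this task. Their main theorem says that a coalition of at most $\TP$
producers and $\TC$ consumers prefers the algorithm to any deviation that
others could observe, provided that
\begin{equation}\label{eq:old}
\NP\ge \max(\FP,\TP)+\FP+1 \qquad\mbox{and}\qquad \NC\ge \FC+\TC+1 .
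\end{equation}
They call this property \emph{cotolerance}.

Their theorem needs every player to judge a strategy by its worst outcome. A
fault-tolerant algorithm must forgive some missing messages, so a player who
does not expect the worst is tempted to omit a few. Risk-seeking players are
left as an open problem in~\cite{vdr}, and no lower bound is given there to
match~\eqref{eq:old}. This paper addresses both questions.

\subsubsection{Related Work}
Eliaz~\cite{eliaz} and Abraham et al.~\cite{abraham} defined equilibria that
hold whatever the Byzantine players do, the latter also against coalitions.
Clement et al.~\cite{bar-theory} and Wong et al.~\cite{regret} showed that
fault-tolerant services with costly messages generally have no such
equilibria. Some assumption on what players expect is therefore needed. The
worst-case criterion of~\cite{bar-theory} is the one adopted in~\cite{vdr},
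and it also underlies the later BAR Nash equilibrium of Reynouard et
al.~\cite{barne}. Our lower bounds develop the observation
of~\cite{bar-theory,regret} that a message to a faulty process can be dropped
unnoticed. Making each player pivotal for a quorum, as we do in
Lemma~\ref{lem:pivotal}, is the method of~\cite{vdr}; see
also~\cite{amoussou}.

The synchronous version of \nbart was solved in~\cite{sync}. We recall that
Vila\c{c}a's master's thesis also discusses risk-seeking players in the
synchronous case, but we were unable to consult it. For asynchronous \nbart
with collusion we know of no result stronger than~\cite{vdr}.

Wong and Alvisi~\cite{friends} studied equilibria that permit harmless
collusion. Fassman et al.~\cite{bfm} recently proved that no non-trivial
mechanism that pays for dissemination on the basis of signed transcripts
resists two colluding validators, because the two can skip the transfer
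between themselves. Such savings are invisible to other processes. We set them
aside by making messages inside a coalition free.

Incentives that hold for every attitude to risk go back to the ordinal
incentive compatibility of d'Aspremont and Peleg~\cite{ordinal}, and
stochastic dominance for coalitions is used for lottery protocols
in~\cite{lotteries}. The idea that independent noise can turn a higher mean
into stochastic dominance is due to Pomatto, Strack and Tamuz~\cite{pst}, who
apply it to mechanism design, and independently to Tarsney~\cite{tarsney}. Mu
et al.~\cite{background} quantify it for noise with exponential tails, and our
Lemma~\ref{lem:noise} is an elementary one-sided form of their argument. The
noise in~\cite{pst} depends on the prior, deters individual deviations, and
can leave an obedient player with a loss. We need one non-negative noise that
serves a whole class of beliefs and every coalition.

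\subsubsection{Contributions}
As in~\cite{vdr}, the observer sends no messages and learns of every
production and consumption, algorithms are deterministic, and cryptography is
ideal.

The first contribution removes both risk aversion and the bound on colluding
producers (Theorem~\ref{thm:main}). For $\NP\ge2\FP+1$ and $\NC\ge\FC+1$, we
give an algorithm and a randomised reward rule under which obedience
stochastically dominates every deviation. This holds for each member of a
coalition and for its total utility. Local checks and internal messages must
be free, and the coalition's belief must be \emph{$\delta$-blind}: Byzantine
processes do not react to it or tip it off, and, given what they do, each
outside consumer is non-Byzantine with probability at least $\delta$. Under
the consumer bound in~\eqref{eq:old} and with a suitable $\delta$, obedience
also maximises worst-case utility against unrestricted Byzantine behaviour,
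for any number of colluding producers (Corollary~\ref{cor:worst}).

The second contribution settles the setting of~\cite{vdr}, with fixed rewards
and worst-case players (Theorems~\ref{thm:cotolerant} and~\ref{thm:exact}).
For $\TP,\TC\ge1$, a cotolerant algorithm exists if and only if
\begin{equation}\label{eq:new}
\NP\ge \max(\FP+1,\TP)+\FP
\quad\mbox{and}\quad
\bigl(\FC=0 \mbox{ or } \NC\ge \FC+\TC+1\bigr).
\end{equation}
This saves one producer when $\TP>\FP$, and one consumer when $\FC=0$.

The third contribution shows that the first one requires new rewards. If
$\FC\ge1$, then under fixed rewards every algorithm is disobeyed by some
player who is sure that nobody fails (Proposition~\ref{prop:flat}). For our
algorithm, and $2\le\FC\le(1-\delta)(\NC-1)$, we also show that rewards must
be random and unbounded, that our expected bonus is within a factor
$4\NC/\FC$ of a lower bound on the expected reward, and that beliefs in
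reactive Byzantine processes cannot all be accommodated
(Proposition~\ref{prop:limits}).

\subsubsection{Paper Organisation}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the
algorithm, with its correctness and complexity. Section~\ref{sec:game} proves
the results on incentives and the lower bounds.

\section{System Model}\label{sec:model}

The processes form a set $\prods$ of $\NP$ producers and a set $\cons$ of
$\NC$ consumers. At most $\FP<\NP$ producers and $\FC<\NC$ consumers are
Byzantine. Channels are point-to-point, reliable, authenticated and
asynchronous, and need not preserve order. Algorithms are deterministic and
have no clocks. A process takes an initial step, and then one step for each
message that reaches it. Finitely many steps occur in any finite time.

An \emph{environment} begins by choosing the \emph{correct value}
$v\in\{0,1\}^{l_v}$, where $l_v\ge1$, and the Byzantine processes. It then
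chooses their actions, the time of every initial step and a finite delay for
every message, possibly in reaction to all that has happened. A \emph{script}
is an environment that does not react. It fixes in advance the start times,
the delay of the $k$-th message on each channel, an order for simultaneous
steps, and a timed list of actions for each Byzantine process. A process with
an empty list is \emph{silent}.

Hashes have $l_h$ bits and no collisions. The signature $s_p(x)$ is a unique,
indivisible object of $l_s$ bits. Only $p$ and the processes colluding with
$p$ can create it; any other process must receive it before using it.

\subsection{\nbart Problem}

In any algorithm, the initial step of a producer $p$ invokes
\emph{produce}$(p,v)$. A non-Byzantine producer that invokes this primitive
obtains the correct value. A consumer $c$ accepts a value $w$ by invoking
\emph{consume}$(c,w)$.

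Following the game model of~\cite[Section~4.2]{vdr}, every such invocation
triggers an \emph{event} at the trusted observer TO. The event names the
process and the value, and is delayed like a message. Byzantine processes may
trigger their own events with any values. TO may also receive messages, but it
never sends any. Its \emph{history} is the sequence of events and messages
that it receives. From the history it builds its \emph{evidence}, on which it
evaluates two predicates, \emph{hasProd} and \emph{hasAck}. The requirements,
taken from~\cite{vdr}, are as follows.

\begin{itemize}
\item \textbf{\nbart 1} (\emph{Validity}): non-Byzantine consumers consume
only values produced by non-Byzantine producers.
\item \textbf{\nbart 2} (\emph{Integrity}): each of them consumes at most once.
\item \textbf{\nbart 3} (\emph{Agreement}): the values that they consume are
equal.
\item \textbf{\nbart 4} (\emph{Eventual Consumption}): each of them does
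consume.
\item \textbf{\nbart 5} (\emph{Evidence}): TO calls \emph{certify} after the
predicates have become true for all non-Byzantine processes.
\item \textbf{\nbart 6--7} (\emph{Certification}): \emph{hasProd} becomes true
for each non-Byzantine producer, and \emph{hasAck} for each non-Byzantine
consumer.
\end{itemize}

\section{Asynchronous \nbart}\label{sec:alg}

In this section we assume $\NP\ge2\FP+1$ and write $B=\NP-\FP$, so that
$B>\FP$.

\subsection{Overview of the Algorithm}

As in~\cite{vdr}, the value is encoded into one block per producer, and any
$B$ blocks determine it. We authenticate the blocks with a Merkle tree, as
Cachin and Tessaro~\cite{avid} do. Each producer sends its block to every
consumer, and a consumer decodes when it holds $B$ blocks under one root.

The algorithm has two variants. The \emph{basic} variant does nothing more,
and uses no signatures. In the variant \emph{with receipts}, the message from
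$p$ to $c$ also carries a \emph{ticket} $s_p(c)$. The consumer forwards the
ticket to TO together with a \emph{verdict} on the block. The ticket will earn
a payment for $c$, and a favourable verdict will earn one for $p$.

\subsection{Algorithm in Depth}

Let \emph{RS-ENC} be a Reed--Solomon encoding of a value into $\NP$ blocks,
and let \emph{RS-DEC} recover the value from any $B$ of them. The
\emph{digest} $\dig(w)$ is the root of the Merkle tree over the blocks of $w$.
Distinct values have distinct digests. We write $h_v=\dig(v)$.

The producers run Alg.~\ref{alg:p} and the consumers run Alg.~\ref{alg:c}.
Starred lines belong only to the variant with receipts. A message from $p$ to
$c$ is \emph{valid for $h$} if it has exactly the format built in
Alg.~\ref{alg:p}, including the ticket where one is required, names the root
$h$, and has a path that authenticates its block as leaf $p$ under $h$. Since
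hashes do not collide, the only message valid for $h_v$ is the one that
Alg.~\ref{alg:p} prescribes. We call it $m_{p,c}$.

\begin{algorithm}[ht]
\caption{\nbart ($p\in\prods$)}\label{alg:p}
{\small
\begin{tabbing}
xxxx\=xx\=xx\=xx\=\kill
01 \> \textbf{upon} \emph{init} \textbf{do}\\
02 \> \> \emph{produce}$(p,v)$; blocks := RS-ENC$(v)$;\\
03 \> \> path := Merkle path of blocks[$p$];\\
04 \> \> \textbf{forall} $c\in\cons$ \textbf{do}\\
05 \> \> \> $m$ := [\textsc{Block}, $\dig(v)$, blocks[$p$], path];\\
06* \> \> \> append $s_p(c)$ to $m$;\\
07 \> \> \> \emph{send}$(p,c,m)$;
\end{tabbing}}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\nbart ($c\in\cons$)}\label{alg:c}
{\small
\begin{tabbing}
xxxx\=xx\=xx\=xx\=xx\=\kill
01 \> \textbf{upon} \emph{init} \textbf{do}\\
02 \> \> missing := $\prods$; done := false; held[$h$] := $\emptyset$ for all $h$;\\
\\
03 \> \textbf{upon} \emph{deliver}$(p,c,m)$ $\land$ $p\in$ missing \textbf{do}\\
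04 \> \> missing := missing $\setminus\,\{p\}$;\\
05 \> \> $y$ := the root for which $m$ is valid, or $\bot$ if there is none;\\
06* \> \> \textbf{if} $m$ contains $s_p(c)$ \textbf{then}
   \emph{send}($c$, TO, [\textsc{Receipt}, $p$, $y$, $s_p(c)$]);\\
07 \> \> \textbf{if} $y\neq\bot$ \textbf{then}\\
08 \> \> \> add $\langle p,\mbox{block of }m\rangle$ to held[$y$];\\
09 \> \> \> \textbf{if} $\neg$done $\land$ \#held[$y$] $=B$ \textbf{then}\\
10 \> \> \> \> $w$ := RS-DEC(held[$y$]);\\
11 \> \> \> \> \textbf{if} $\dig(w)=y$ \textbf{then}\\
12 \> \> \> \> \> \emph{consume}$(c,w)$; done := true;
\end{tabbing}}
\end{algorithm}

The field $y$ of a receipt is its verdict. All receipts have the same length.
A consumer reads only the first message delivered from each producer and
ignores all others, and producers ignore every message. TO adds each event to
its evidence, keeping only the digest of the value. In the variant with
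receipts it also adds each message that has the format of a receipt. It
ignores other messages, and calls \emph{certify} after each addition.

\subsection{Predicates}

A process is \emph{clean for $h$} if the evidence contains exactly one event
of that process, and this event has digest $h$. The digest $h$ \emph{has a
quorum} if at least $\NP-\FP$ producers and at least $\NC-\FC$ consumers are
clean for $h$. The predicates \emph{hasProd} and \emph{hasAck} hold,
respectively, for the producers and consumers that are clean for a digest with
a quorum. A process is \emph{certified} if its predicate is true at some time.

\subsection{Correctness}

The first lemma holds even when non-Byzantine processes deviate.

\begin{lemma}\label{lem:quorum}
Only $h_v$ can have a quorum. Hence a certified process has produced or
consumed $v$.
\end{lemma}
\begin{proof}
A quorum includes $B>\FP$ producers. One of them is non-Byzantine, so its
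event carries $v$.
\end{proof}

\begin{theorem}\label{thm:correct}
Let $\NP\ge2\FP+1$ and $\NC\ge\FC+1$. Both variants solve \nbart when the
non-Byzantine processes follow them.
\end{theorem}
\begin{proof}
Let $c$ be a non-Byzantine consumer. If held[$y$] reaches size $B$ at $c$,
one of its blocks comes from a non-Byzantine producer. Then $y=h_v$, all $B$
blocks are genuine, and $c$ decodes and consumes $v$. The set held[$h_v$] does
reach size $B$, because at least $B$ producers are non-Byzantine. The flag
\emph{done} prevents a second consumption. This proves \nbart~1--4.

Each non-Byzantine process thus triggers exactly one event, with value $v$.
Once these events have reached TO, all those processes are clean for $h_v$ and
form a quorum, and TO calls \emph{certify}. This proves \nbart~5--7.
\end{proof}

\subsection{Complexity Analysis}

Non-Byzantine processes send at most $\NP\NC$ blocks and at most as many
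receipts, for a total of at most
\[
\frac{\NP}{\NP-\FP}\,\NC\,l_v+O\bigl(\NP\NC\,(l_s+l_h\log 2\NP)\bigr)
\]
bits. The first term is below $2\NC l_v$ and matches the best choice of
parameters in~\cite{vdr}. In the second term, the Merkle tree replaces the
factor $\NP l_h$ of~\cite{vdr} by $l_h\log2\NP$.

\section{Game Theoretic Analysis}\label{sec:game}

We first treat worst-case players, then players with any attitude to risk,
and finally the lower bounds.

\subsection{Definitions}

A \emph{coalition} is a non-empty set $t$ of non-Byzantine processes, with
producers $t_\prods$ and consumers $t_\cons$. When analysing $t$ we consider
only environments whose Byzantine processes lie outside $t$. A \emph{strategy}
$\tau$ of $t$ sees everything that its members receive, and may act in the
name of any of them. We write $\sigma$ for the strategy of following the
algorithm. Non-Byzantine processes outside $t$ follow the algorithm unless we
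say otherwise.

\paragraph{Costs.}
Invoking \emph{produce} costs $\alpha_\prods>0$, and invoking \emph{consume}
costs $\alpha_\cons>0$. A message that leaves the coalition has a cost that
depends only on its length and is bounded below by a positive constant. Other
computation, and messages within the coalition, are free. Each cost is charged
to the player in whose name the action is taken. A member that does another's
work moves a cost within $t$, leaving the total unchanged.

\paragraph{Rewards.}
A \emph{reward rule} maps each history of TO to a non-negative reward for each
player, possibly random and with finite mean. Players do not learn their
rewards during the execution. The \emph{utility} $u_i$ is the reward of $i$
minus its costs.

The \emph{flat} rule of~\cite{vdr} pays $\beta_\prods$ to each certified
producer, $\beta_\cons$ to each certified consumer, and nothing to the others.
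These amounts exceed the supremum of the cost of following the algorithm.

The \emph{lottery} rule applies to the variant with receipts and has a
parameter $0<\delta\le1$. Let $a$ be the cost of $m_{p,c}$ and $\rho$ the cost
of a receipt, and fix
\[
b\ge 2a/\delta,\qquad r>\rho .
\]
A consumer \emph{approves} $p$ if it sends TO a receipt that names $p$ and
whose verdict is the digest with a quorum; the ticket is not checked for this
purpose. Let $A_p$ be the number of consumers that approve $p$. Let $K_c$ be
the number of producers $p$ for which $c$ sends TO a receipt with the ticket
$s_p(c)$. TO draws a single exponential random variable $Z$ of mean $1$,
independently of everything else. It pays
\begin{align*}
\beta_\prods+b\,(A_p+\NC Z) &\quad\mbox{to each certified producer } p,\\
\beta_\cons+r\,K_c &\quad\mbox{to each certified consumer } c,
\end{align*}
and nothing to the others. A certified player never receives less than under
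the flat rule. With $b=2a/\delta$, the expected bonus of a producer is at most
$4a\NC/\delta$, which is $4/\delta$ times the cost of its $\NC$ messages.

\paragraph{Duties.}
In an execution of either variant, the members of $t$ have two \emph{duties}.
\begin{itemize}
\item[(D1)] Each member triggers exactly one event, and its value is $v$.
\item[(D2)] Each $p\in t_\prods$ ensures that every non-Byzantine consumer
$c\notin t$ receives a message from $p$, the first of which is $m_{p,c}$.
\end{itemize}

\subsection{Expected Utility and Solution Concepts}

The \emph{worst-case utility} $\bar u_i(\tau)$ is the infimum, over all
environments, of the expected utility of $i$ when $t$ follows $\tau$. The
\emph{observable behaviour} of $t$ consists of the events that it triggers and
the messages that it gets TO and each non-Byzantine process outside $t$ to
read, counted with multiplicity. A message is \emph{read} if its delivery
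changes the state of the recipient or causes an action. A strategy is
\emph{compliant} if, in every environment, its observable behaviour is that of
$\sigma$.

\begin{definition}\label{def:cotolerance}
Let $1\le\TP\le\NP$ and $1\le\TC\le\NC$. An algorithm with a reward rule is
\emph{$(\TP,\TC)$-cotolerant} if $\bar u_i(\tau)<\bar u_i(\sigma)$ for every
coalition $t$ with $\#t_\prods\le\TP$ and $\#t_\cons\le\TC$, every
non-compliant deterministic strategy $\tau$ of $t$, and every $i\in t$.
\end{definition}

This is the cotolerance of~\cite{vdr}, required for all the coalition
preferences that are Rational in their sense. Such a coalition must reject a
strategy that is worse for all its members, but may otherwise side with any
one of them. We have made one convention explicit: messages that are not read
do not count. The theorem of~\cite{vdr} needs this convention too, since a
member that sends an ignored message does no harm to its partners.

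For other attitudes to risk, a coalition needs a \emph{belief}, which is a
probability distribution over environments. Call the consumers in
$\cons\setminus t$ the \emph{outside consumers}. A script is \emph{discreet}
for $t$ if the only messages that Byzantine processes send to $t$ go from a
producer $p$ to a consumer $c$, at most one for each such pair, and contain no
signature other than $s_p(c)$. Byzantine processes may still omit, corrupt and
equivocate, trigger false events, and send false receipts. For a permutation
$\pi$ of the outside consumers, let $\omega^\pi$ be the script obtained from
$\omega$ by making $\pi(c)$ Byzantine in place of each Byzantine consumer $c$,
with the same list of actions. Everything else is unchanged.

\begin{definition}\label{def:blind}
A belief of $t$ is \emph{$\delta$-blind} if it is the law of $\omega^\pi$,
where $\omega$ is a random discreet script and $\pi$ is a random permutation
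such that, conditionally on $\omega$, each outside consumer is non-Byzantine
in $\omega^\pi$ with probability at least $\delta$.
\end{definition}

The law of $\omega$ is arbitrary. The coalition may therefore know the value,
the schedule, the Byzantine producers and the number of Byzantine consumers.
Any distribution over scripts without faults is $1$-blind.

A random variable $U$ \emph{dominates} $V$ if $\Pr[U>x]\ge\Pr[V>x]$ for all
$x$. It does so \emph{strictly} if, in addition, the two laws differ.
Dominance implies $\Ex f(U)\ge\Ex f(V)$ for every non-decreasing $f$ for which
the expectations exist, whether $f$ is concave, convex or neither. It also
orders all quantiles. This is what we mean by every attitude to risk.

\begin{definition}\label{def:resilient}
An algorithm with a reward rule is \emph{$\delta$-resilient} if
$\sum_{i\in t}\lambda_iu_i(\sigma)$ dominates $\sum_{i\in t}\lambda_iu_i(\tau)$
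for every coalition $t$, every $\delta$-blind belief of $t$, every possibly
randomised strategy $\tau$ of $t$, and all weights $\lambda_i\ge0$.
\end{definition}

With a single non-zero weight, this says that no member gains, as in the
$k$-resilience of~\cite{abraham}. With equal weights, it says that the
coalition as a whole does not gain, however it shares its work and rewards.

\subsection{Tolerance to Collusion}

In the basic variant, a strategy is compliant exactly when it fulfils (D1) and
(D2) in every execution. We first check that compliant coalitions can coexist.
Call a strategy \emph{prompt} if the only messages that it sends out of the
coalition are the $m_{p,c}$, each at the initial step of $p$. This plays the
role of the promptness principle assumed in~\cite{barb,vdr}.

\begin{proposition}
Let $\NP\ge2\FP+1$. In the basic variant, if the non-Byzantine processes are
partitioned into coalitions that follow prompt compliant strategies, then the
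\nbart properties hold.
\end{proposition}
\begin{proof}
By promptness, each coalition receives what it would receive in some execution
in which all other non-Byzantine processes follow the algorithm. By
compliance, it fulfils (D1). This gives \nbart~1--4, and \nbart~5--7 follow as
in Theorem~\ref{thm:correct}.
\end{proof}

The next lemma shows that neglecting any duty puts every reward at risk.

\begin{lemma}\label{lem:pivotal}
Assume~\eqref{eq:new}, and let $\#t_\prods\le\TP$ and $\#t_\cons\le\TC$. In
either variant, if a deterministic strategy $\tau$ of $t$ fails a duty in some
execution, then it has an execution in which nobody is certified.
\end{lemma}
\begin{proof}
Let $\xi$ be an execution in which a duty fails. If (D2) fails, fix a pair
$p,c$ for which it does. Enlarge the Byzantine set of $\xi$ to a set $\cal F$
of exactly $\FP$ producers and $\FC$ consumers that avoids $t$, and also
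avoids $c$ if $c$ has been fixed. This is possible because $\NP-\TP\ge\FP$,
and because either $\FC=0$ or $\NC-\TC-1\ge\FC$.

Construct an execution $\xi'$ with Byzantine set $\cal F$. The processes of
$\cal F$ repeat their actions from $\xi$, except that they trigger no events
and, if $c$ has been fixed, send nothing to $c$. The remaining messages
between processes keep their delays. Neither $c$ nor TO sends anything to a
process, so all other processes receive the same messages as in $\xi$. In
particular, $t$ acts as in $\xi$. The order in which events reach TO is still
ours to choose.

In $\xi'$, exactly $\NP-\FP$ producers and $\NC-\FC$ consumers lie outside
$\cal F$. By Lemma~\ref{lem:quorum}, a quorum requires all of them to be clean
for $h_v$ at the same time. There are three cases.
\begin{itemize}
\item (D2) fails. Then $c$ hears only from the $B$ producers outside $\cal F$,
and does not read $m_{p,c}$. It holds at most $B-1$ blocks under $h_v$, so by
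lines 9--11 it never consumes $v$.
\item Some member triggers no event, or a single event with a wrong value.
Then it is never clean for $h_v$.
\item Some member triggers at least two events. Deliver two of them to TO
before any other event. One event is not a quorum, and after the second that
member is never clean again.
\end{itemize}
In each case no quorum ever forms.
\end{proof}

\begin{theorem}\label{thm:cotolerant}
If~\eqref{eq:new} holds, the basic variant with flat rewards is
$(\TP,\TC)$-cotolerant.
\end{theorem}
\begin{proof}
Under $\sigma$ every member is certified, by Theorem~\ref{thm:correct}, so
$\bar u_i(\sigma)>0$. A non-compliant $\tau$ fails a duty in some execution.
Lemma~\ref{lem:pivotal} then gives $\bar u_i(\tau)\le0$ for all $i\in t$.
\end{proof}

This proof uses only that costs are non-negative and that the flat rewards
exceed the cost of obedience. As in~\cite{vdr}, it therefore allows costly
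computation, costly internal messages, and any delegation of work.

\subsection{Arbitrary Attitudes to Risk}

We now turn to the variant with receipts and the lottery rule. Omitting a
block is a gamble: it saves $a$, and loses $b$ if the recipient is
non-Byzantine. The gamble has negative mean, but its upside could attract a
risk-seeker. The first lemma shows when exponential noise removes this
attraction.

\begin{lemma}\label{lem:noise}
Let $\mu>0$, and let $D$ be independent of $Z$ with $\Ex\exp(D/\mu)\le1$. Then
$\mu Z$ dominates $\mu Z+D$.
\end{lemma}
\begin{proof}
For $x<0$ we have $\Pr[\mu Z>x]=1$. For $x\ge0$,
\[
\Pr[\mu Z+D>x]=\Ex\min\bigl\{1,\exp((D-x)/\mu)\bigr\}\le\exp(-x/\mu),
\]
and the right-hand side is $\Pr[\mu Z>x]$.
\end{proof}

The next lemma bounds the gain of each member from an arbitrary deviation.

\begin{lemma}\label{lem:gain}
Let $\NP\ge2\FP+1$. Fix a coalition $t$, a deterministic strategy $\tau$ and a
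discreet script $\omega$. Let $\pi$ be a random permutation under which each
outside consumer is non-Byzantine in $\omega^\pi$ with probability at least
$\delta$. There are constants $x_i>0$, and random variables $D_i$ that depend
only on $\pi$, such that in $\omega^\pi$:
\begin{enumerate}
\item[(i)] for $c\in t_\cons$, $u_c(\sigma)=x_c$ and $u_c(\tau)\le x_c+D_c$,
where $D_c\le0$ is a constant;
\item[(ii)] for $p\in t_\prods$, $u_p(\sigma)=x_p+b\NC Z$ and
$u_p(\tau)\le x_p+b\NC Z+D_p$, where $\Ex\exp(D_p/(b\NC))\le1$;
\item[(iii)] $\Ex D_i\le0$ for all $i\in t$, and $\Ex D_i<0$ if $i$ fails a
duty under $\tau$ for some $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The coalition receives nothing from TO or from outside consumers. What it
receives from outside producers, and when, is fixed by $\omega$, since they
never react to a message. Hence the actions of $t$, and the order in which its
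messages arrive on each channel, do not depend on $\pi$. Under $\sigma$ every
member is certified, by Theorem~\ref{thm:correct}.

\emph{Consumers.} Let $c\in t_\cons$. Let $K$ be the number of producers $p$
that are non-Byzantine, or are Byzantine and send $s_p(c)$ to $c$ in $\omega$.
Under $\sigma$, the consumer sends exactly one receipt for each of them, so
its utility is
\[
x_c=\beta_\cons-\alpha_\cons+(r-\rho)K>0 .
\]
Suppose that $c$ never consumes $v$ under $\tau$. Then it is not certified, by
Lemma~\ref{lem:quorum}, and we take $D_c=-x_c$. Suppose instead that it does.
Since $\omega$ is discreet, $t$ can obtain no ticket for $c$ beyond these $K$,
so $K_c\le K$. Each ticket counted in $K_c$ needs its own receipt, at cost
$\rho$. Thus $u_c(\tau)\le x_c+D_c$, where $D_c=-\alpha_\cons$ if $c$ consumes
more than once and $D_c=0$ otherwise. This proves (i), and (iii) for
consumers.

\emph{Producers.} Let $p\in t_\prods$, and let $n$ be the number of outside
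consumers. Under $\sigma$, every non-Byzantine consumer approves $p$, and so
does every Byzantine consumer whose list contains an approval of $p$. The
total number $A$ of these consumers does not depend on $\pi$. Hence
$u_p(\sigma)=x_p+b\NC Z$, where
\[
x_p=\beta_\prods+bA-\alpha_\prods-an>0 .
\]
If $p$ never produces $v$ under $\tau$, it is not certified, and $D_p=-x_p$
satisfies (ii) and (iii).

Otherwise, let $O$ be the set of outside consumers $c$ for which $m_{p,c}$ is
not the first message delivered from $p$, including those that get no message.
This set does not depend on $\pi$. Let $X_c$ be $1$ if $c$ is non-Byzantine in
$\omega^\pi$, and $0$ otherwise. Let $\eta$ be $\alpha_\prods$ if $p$ produces
more than once, and $0$ otherwise. The costs of $p$ are at least
$\alpha_\prods+\eta+a(n-\#O)$. No non-Byzantine consumer in $O$ approves $p$,
and the Byzantine lists are fixed, so $A_p\le A-\sum_{c\in O}X_c$. Whether or
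not $p$ is certified, the bound on $u_p(\tau)$ therefore holds with
\[
D_p=\sum_{c\in O}(a-bX_c)-\eta .
\]
Here $\Ex D_p\le-a\,\#O-\eta$. If $p$ fails a duty, then $O\ne\emptyset$ or
$\eta>0$, which proves (iii).

It remains to bound the exponential moment. Put $Y_c=a/b-X_c$ for $c\in O$,
and $Y_c=0$ for all other $c\in\cons$. For $c\in O$, since $a/b\le\delta/2$
and $\Pr[X_c=1]\ge\delta$,
\[
\Ex\exp(Y_c)\le e^{\delta/2}\bigl(1-\delta(1-e^{-1})\bigr)
\le\exp\bigl(\delta(e^{-1}-\tfrac12)\bigr)<1 .
\]
By convexity of the exponential,
\[
\Ex\exp\Bigl(\frac{D_p}{b\NC}\Bigr)
\le\Ex\exp\Bigl(\frac1{\NC}\sum_{c\in\cons}Y_c\Bigr)
\le\frac1{\NC}\sum_{c\in\cons}\Ex\exp(Y_c)\le1 .
\]
No independence among the $X_c$ has been used.
\end{proof}

We can now prove the main result. Colluding producers can place the same
gamble many times by all omitting the same consumer. This is why TO uses one
draw $Z$ for all of them: the scale of the coalition's noise then grows in
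proportion to its stake.

\begin{theorem}\label{thm:main}
Let $\NP\ge2\FP+1$, $\NC\ge\FC+1$ and $0<\delta\le1$. With the costs of
Section~4.1, the variant with receipts under the lottery rule is
$\delta$-resilient. Moreover, under a $\delta$-blind belief, the dominance is
strict whenever a member of positive weight fails a duty with positive
probability.
\end{theorem}
\begin{proof}
Write $W=\sum_{i\in t}\lambda_iu_i$. Condition on $\omega$ and on the coins of
$\tau$, and apply Lemma~\ref{lem:gain}. Put
\[
x=\sum_{i\in t}\lambda_ix_i,\qquad D=\sum_{i\in t}\lambda_iD_i,\qquad
\Lambda=\sum_{p\in t_\prods}\lambda_p,\qquad \mu=\Lambda b\NC .
\]
Then $W(\sigma)=x+\mu Z$ and $W(\tau)\le x+\mu Z+D$, with $D$ independent of
$Z$. If $\Lambda=0$, then $D\le0$ and dominance is immediate. If $\Lambda>0$,
we drop the non-positive terms of the consumers and use convexity:
\[
\Ex\exp(D/\mu)\le\sum_{p\in t_\prods}\frac{\lambda_p}{\Lambda}\,
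\Ex\exp\Bigl(\frac{D_p}{b\NC}\Bigr)\le1 .
\]
By Lemma~\ref{lem:noise}, $W(\sigma)$ dominates $W(\tau)$ conditionally.
Averaging the tail probabilities over $\omega$ and the coins proves
$\delta$-resilience.

By Lemma~\ref{lem:gain}(iii), the conditional mean of $D$ is never positive.
If a member of positive weight fails a duty with positive probability, this
mean is negative with positive probability. As $W(\sigma)$ has finite mean, it
follows that $\Ex W(\tau)<\Ex W(\sigma)$, so the two laws differ.
\end{proof}

The theorem also has a consequence that involves no beliefs and no restriction
on Byzantine behaviour.

\begin{corollary}\label{cor:worst}
Let $\NP\ge2\FP+1$ and $\NC\ge\FC+\TC+1$, and use the lottery rule with
$\delta=1-\FC/(\NC-\TC)$. Let $t$ contain at most $\TC$ consumers and any
number of producers. For any weights $\lambda_i\ge0$, the strategy $\sigma$
maximises the infimum, over all environments, of
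$\Ex\sum_{i\in t}\lambda_iu_i$.
\end{corollary}
\begin{proof}
Let $f=\min(\FP,\NP-\#t_\prods)$. Let $\omega$ be a script in which $f$
producers and $\FC$ consumers outside $t$ are Byzantine and silent. Under
$\sigma$, every environment gives $A_p\ge\NC-\FC$ and $K_c\ge\NP-f$, and every
$\omega^\pi$ gives equality. The expected utilities under $\sigma$ are
increasing functions of these counts alone. So every $\omega^\pi$ is a worst
case for $\sigma$.

Take $\pi$ uniform. There are at least $\NC-\TC$ outside consumers, so this
belief is $\delta$-blind. By Theorem~\ref{thm:main}, any $\tau$ does no better
than $\sigma$ on average over $\pi$, and hence does no better for some $\pi$.
\end{proof}

\subsection{Lower Bounds}

The next three statements concern every algorithm that solves \nbart in the
model of Section~\ref{sec:model}.

\begin{lemma}\label{lem:enter}
For every non-empty $S\subseteq\cons$ there is a script, with no faults and
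unit delays, in which some member of $S$ reads a message from a process
outside $S$.
\end{lemma}
\begin{proof}
Take two such scripts that differ only in the correct value. If no message
from outside $S$ is read by $S$ in either, the members of $S$ pass through the
same states in both. They then consume the same value in both, contrary to
\nbart~1 and~4.
\end{proof}

\begin{theorem}\label{thm:exact}
There is an algorithm that solves \nbart and is $(\TP,\TC)$-cotolerant with
flat rewards if and only if~\eqref{eq:new} holds. The condition on consumers
in~\eqref{eq:new}, and the condition $\NP\ge2\FP+1$, are necessary under every
reward rule.
\end{theorem}
\begin{proof}
Sufficiency is given by Theorems~\ref{thm:correct} and~\ref{thm:cotolerant}.
We rule out each way in which~\eqref{eq:new} can fail.

\emph{Case $\NP\le2\FP$.} Split the producers into two non-empty groups of
size at most $\FP$, and let the groups run the algorithm on different values.
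Either group may be the Byzantine one. So no value that a consumer might
consume satisfies \nbart~1 in both cases.

\emph{Case $\FC\ge1$ and $\NC\le\FC+\TC$.} Choose a set $S$ of $\FC$
consumers. Let $j\notin S$ be the sender given by Lemma~\ref{lem:enter}, and
let $t=(\cons\setminus S)\cup\{j\}$. This coalition has at most one producer
and at most $\TC$ consumers. Let $\tau$ follow the algorithm but suppress all
messages from $t$ to $S$. The script of the lemma shows that $\tau$ is not
compliant.

Consider any execution of $\tau$. Its Byzantine consumers lie in $S$. There is
an execution of $\sigma$ with the same Byzantine producers in which all of $S$
is Byzantine, discards the messages from $t$, and repeats its actions. The
history of TO is the same, and each member of $t$ pays at least as much. Hence
$\bar u_i(\sigma)\le\bar u_i(\tau)$ for all $i\in t$, under any reward rule.

\emph{Case $\NP<\FP+\TP$.} Let $t$ consist of $\NP-\FP+1$ producers. Then
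$2\le\#t\le\TP$, and only $\FP-1$ producers lie outside $t$. Fix distinct
$p,i\in t$. Let $\tau$ have $p$ do nothing, while the other members follow the
algorithm. This is not compliant, since $p$ does not produce.

Every execution of $\tau$ is a legal execution of the algorithm if $p$ is
counted as Byzantine. By \nbart~6, $i$ always receives $\beta_\prods$. Up to
any finite time, $i$ acts as in an execution of $\sigma$ in which $p$ has not
yet started. So the cost of $i$ under $\tau$ never exceeds the supremum of its
cost under $\sigma$. With flat rewards, this gives
$\bar u_i(\tau)\ge\bar u_i(\sigma)$.
\end{proof}

Next we show that Theorem~\ref{thm:main} has no counterpart with flat rewards,
even for a single player.

\begin{proposition}\label{prop:flat}
Let $\FC\ge1$. For every algorithm that solves \nbart with flat rewards, there
is a script without faults in which some player gains strictly by deviating
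alone. Hence no such algorithm is $\delta$-resilient for any $\delta$.
\end{proposition}
\begin{proof}
Fix a consumer $c$. By Lemma~\ref{lem:enter}, there is a script $\omega_0$
without faults in which some $j\ne c$ sends a message to $c$. Let $\xi$ be the
run obtained from $\omega_0$ by never delivering the messages from $j$ to $c$.
The first of these messages is still sent. For all but $c$, this run looks
like a legal execution in which $c$ is Byzantine and discards them. So $j$ is
certified in $\xi$, and its cost $\gamma$ is finite. Costs are bounded away
from zero, so $j$ has paid all of $\gamma$ by some time $T$.

Let $\omega$ be $\omega_0$ with delay $T+1$ on the channel from $j$ to $c$.
Under $\sigma$, the execution in $\omega$ agrees with $\xi$ until time $T$, so
$j$ pays at least $\gamma$. If $j$ instead suppresses its messages to $c$, the
execution is $\xi$ with those sends removed. Then $j$ is certified and pays
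less than $\gamma$.
\end{proof}

The last result keeps our algorithm and lets the reward rule vary.

\begin{proposition}\label{prop:limits}
Let $\NP\ge2\FP+1$ and $1\le\FC\le(1-\delta)(\NC-1)$. Suppose that the variant
with receipts is $\delta$-resilient under some reward rule. Then:
\begin{enumerate}
\item[(i)] for each producer there is a history of TO at which its reward is
an unbounded random variable;
\item[(ii)] in some execution without faults, the expected reward per producer
is at least $a\FC/\delta$;
\item[(iii)] if $\FC\ge2$, there is a belief, with two uniformly chosen
Byzantine consumers that react to the traffic, under which the coalition
$\prods$ raises its expected total utility by omitting blocks.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a value, start all processes at time $0$, and use unit delays. For
$S\subseteq\cons$, let $H(S)$ be the history of TO when the consumers in $S$
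are silent and all other processes follow the algorithm.

(i) Let $t=\{p\}$, and let one uniformly chosen consumer be silent. This
belief is $\delta$-blind. Suppose that the reward of $p$ has a finite
essential supremum $M_c$ at each $H(\{c\})$, and choose $c$ with the largest
$M_c$. Under $\sigma$, almost surely $u_p\le M_c-\alpha_\prods-a\NC$. Now let
$p$ omit $m_{p,c}$. When $c$ is the silent consumer, the history is unchanged
and $p$ saves $a$. So $u_p$ exceeds that bound with positive probability,
which contradicts dominance.

(ii) Let $t=\prods$. Let $R(S)$ be the expected total reward of $t$ at $H(S)$,
and let $R_f$ be its average over the sets $S$ of size $f$. The strategy
$\tau_c$ of sending nothing to $c$ saves $a\NP$, and turns $H(S)$ into
$H(S\cup\{c\})$.

For $1\le f\le\FC$, consider the following belief. With probability $\delta$,
the silent set is a uniform $f$-subset of $\cons\setminus\{c\}$. Otherwise it
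is a uniform $f$-subset that contains $c$. Any consumer other than $c$ is
silent with probability at most $f/(\NC-1)\le1-\delta$, so the belief is
$\delta$-blind. Comparing the means under $\sigma$ and $\tau_c$ gives
\[
\delta\;\Ex\bigl[R(S)-R(S\cup\{c\})\bigm| c\notin S\bigr]\ge a\NP .
\]
Averaging over $c$ yields $R_f-R_{f+1}\ge a\NP/\delta$. The belief without
faults gives $R_0\ge R_1$ in the same way. Since $R_{\FC+1}\ge0$, we obtain
$R_0\ge\NP\,a\FC/\delta$.

(iii) By the proof of (ii), there is a $c$ with $R(\{c\})\ge R_1>R_2$. Let the
two Byzantine consumers stay silent if a message is sent to $c$ at time $0$,
and follow the algorithm otherwise. The expected total reward is $R_2$ under
$\sigma$ and $R(\{c\})$ under $\tau_c$, which is also cheaper.
\end{proof}

\subsection{Discussion}

The two guarantees can be had together. Lemma~\ref{lem:pivotal} covers the
variant with receipts, and the lottery rule pays only certified players. So
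under~\eqref{eq:new}, and in particular under~\eqref{eq:old}, a deterministic
strategy that can fail a duty still lowers the worst-case utility of every
member. For coalitions of size one, Theorem~\ref{thm:main} gives a Nash
equilibrium among players with different attitudes to risk and different
$\delta$-blind beliefs. TO needs to know only $\delta$ and upper bounds on the
costs.

A consumer is paid the same for either verdict, so truthful verdicts are
optimal but not uniquely so. This is deliberate. If only favourable verdicts
were paid, consumers would approve bare tickets, and producers could stop
sending blocks. It is also the place where free local checks matter. If
internal messages were charged, the total utility under $\sigma$ would fall by
$a\,\#t_\prods\,\#t_\cons$, and the dominance of total utility would hold up to
that shift.

We have used the convention of~\cite{vdr} that a non-Byzantine producer cannot
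trigger \emph{produce} with a wrong value. Our positive results use it only
through Lemma~\ref{lem:quorum}. Without it, Lemma~\ref{lem:pivotal} still
holds when also $\NP\ge\TP+\FP+1$, as in~\eqref{eq:old}, and
Theorem~\ref{thm:main} holds for coalitions with $\#t_\prods<\NP-2\FP$. In
both cases, any quorum in the executions considered contains a non-Byzantine
producer outside $t$.

Proposition~\ref{prop:limits} applies to our algorithm only. We do not know
whether some other algorithm is $\delta$-resilient with bounded rewards.

\end{document}
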